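\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}

\title{Personalized PageRank dimensionality via a single random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Personalized PageRank (PPR) attaches a probability vector to each of the $n$ nodes of a graph. These vectors are linearly independent, but on some graphs a few of them approximately determine the rest. Vial and Subramanian proved this for the directed configuration model. If the $n^{\kappa}$ nodes of largest in-degree ($\kappa<1$) receive a constant fraction of the edges, certain degree moments converge at a polynomial rate, and the restart probability is of order $1/\log n$, then the PPR vectors have effective dimension polynomially smaller than $n$. Their proof uses a coupling with a branching process and martingale concentration.

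In this note, we give a short, self-contained proof that uses neither tool. We follow one random walk until it reaches a high in-degree node or revisits a node, and then apply Markov's inequality. This recovers the full theorem, with an exponent at least as good, from only two of its six degree conditions. It also shows that the expected dimension is $o(n)$ without any moment condition, provided that the restart probability tends to zero and the same $n^{\kappa}$ nodes receive at least a constant fraction of the edges with high probability.
\end{abstract}

\section{Introduction}\label{secIntro}

A common way to measure how relevant one node of a network is to another is Personalized PageRank (PPR). The PPR vector $\pi_v$ of a node $v$ records where a random walk spends its time when it is repeatedly restarted at $v$, and it is used in search, recommendation and clustering \cite{gleich}. A graph on $n$ nodes has $n$ such vectors, with $n^2$ entries in all. To avoid computing so many entries, Jeh and Widom \cite{jw} suggested computing the vectors of a small set of \emph{hubs} and building the others from them. Vial and Subramanian \cite{vs} gave a guarantee for this idea on the directed configuration model. Under conditions on the degrees, and with restart probability of order $1/\log n$, they showed that a sublinear number of PPR vectors suffices to approximate all the others in $l_1$.

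In this note, we give a much shorter proof of their theorem. The error made in approximating $\pi_v$ from the hubs is at most the probability that a walk from $v$ restarts before it reaches a hub. To bound this probability on average, it is enough to reveal the edges that this one walk traverses. Until the walk revisits a node, which is unlikely, each step has a constant chance of landing on a hub. The restart, meanwhile, typically comes only after order $\log n$ steps. Markov's inequality then shows that few nodes have large error.

Section~\ref{secPrelim} sets up the model and Section~\ref{secRelated} describes earlier work. Section~\ref{secMain} states the results, Section~\ref{secAlg} explains their algorithmic meaning, and Section~\ref{secConc} concludes. The entire proof of the theorem is in Appendices~\ref{appLemma} and~\ref{appThm}.

\section{Preliminaries}\label{secPrelim}

Throughout, $V_n=\{1,\dots,n\}$ with $n\ge2$, and $e_v$ is the $v$-th standard basis vector of $\R^n$. For $x\in\R^n$ and $J\subset V_n$, we write $x(J)=\sum_{j\in J}x(j)$.

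\subsection{Directed configuration model (DCM)}

Each node $v$ has an in-degree $N_v\ge1$ and an out-degree $D_v\ge1$. The degrees may be random, and they satisfy $\sum_vN_v=\sum_vD_v=L_n$, so $L_n\ge n$. Node $v$ owns $N_v$ \emph{instubs} and $D_v$ \emph{outstubs}. Given the degrees, outstubs are paired with instubs by a uniformly random bijection. Each pair is a directed edge of the multigraph $G_n$.\footnote{In \cite{vs}, the outstubs are taken in breadth-first order and each is paired with a uniformly chosen free instub. Whatever the order, every bijection then has probability $1/L_n!$.} We write $\P_n$ for probability given the degrees, and $\P_G$ for probability given both the degrees and the pairing.

\subsection{Personalized PageRank (PPR)}

The \emph{walk from $v$} starts at $X_0=v$. At time $t$, it picks a uniform outstub of $X_t$, and $X_{t+1}$ is the owner of the instub paired with it. Let $P$ be its transition matrix, and let $\alpha_n\in(0,1)$ be the restart probability.

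\begin{defn}
The PPR vector $\pi_v$ is the stationary distribution (a row vector) of the chain that moves according to $P$ with probability $1-\alpha_n$ and jumps to $v$ with probability $\alpha_n$.
\end{defn}

Let $R$ be independent of the graph and the walk, with $\P[R=t]=\alpha_n(1-\alpha_n)^t$ for $t\ge0$. Iterating the equation $\pi_v=\alpha_ne_v^{\trans}+(1-\alpha_n)\pi_vP$ gives the standard formula (see, e.g., \cite[Section 1.4]{lofgren})
\begin{equation}\label{eqEndpoint}
\pi_v(w)=\sum_{t\ge0}\alpha_n(1-\alpha_n)^tP^t(v,w)=\P_G[X_R=w].
\end{equation}

\subsection{PPR dimensionality}

Fix $\kappa\in(0,1)$. The set $K_n$ of \emph{hubs} consists of the $\lfloor n^{\kappa}\rfloor$ nodes of largest in-degree, with ties broken without reference to the pairing. For $\epsilon>0$ and $v\notin K_n$, let
\[
B_v(\epsilon)=\Big\{\min_{\beta\in\R^{K_n}}\Big\|\pi_v-\alpha_ne_v^{\trans}-\sum_{k\in K_n}\beta(k)\pi_k\Big\|_1\ge\epsilon\Big\}.
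\]
This is the event that the hub vectors fail to approximate $\pi_v$, even after the known term $\alpha_ne_v^{\trans}$ is removed. The dimensionality measure of \cite{vs}, denoted there by $\Delta_{\psi_{n,\kappa}}(\epsilon)$, is
\[
\Delta(\epsilon)=|K_n|+|\{v\notin K_n:B_v(\epsilon)\text{ holds}\}|.
\]

\section{Related work}\label{secRelated}

The two closest papers are \cite{vs}, which contains the theorem, and \cite{bcs}, from which we take the main technique.

The theorem we reprove is Theorem 1 of Vial and Subramanian \cite{vs}.\footnote{All comparisons are with the April 2018 arXiv version. A later journal version is \cite{vsj}, whose text we have not consulted.} We know of no proof by a different method. Their argument starts from the Hubs Theorem of Jeh and Widom \cite{jw}, derived by renewal-reward theory, and bounds the error in terms of the $m$-step neighborhood of a node. Following Chen, Litvak and Olvera-Cravioto \cite{clo}, it couples this neighborhood with a branching process. It then bounds the probability that the coupling fails, and treats the tree by a martingale Chernoff bound, with Markov's inequality for the last generation.

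We keep the hub decomposition, the truncation at $m$ steps, and Markov's inequality. In particular, Lemma~\ref{lemError} below is a form of the Hubs Theorem and of the error formula in \cite{vs}, with a short direct proof. The coupling and the concentration argument are removed entirely.

In \cite{bcs}, Bordenave, Caputo and Salez study random walks on the DCM by generating the graph along the walk and bounding the chance of a collision (see Sections 3.2 and 4 of the arXiv version). Lemma~\ref{lemHit} is an instance of this well-known \emph{annealed} construction. Caputo and Quattropani \cite{cq} analyze PageRank on the DCM with vanishing restart probability, and Cai, Caputo, Perarnau and Quattropani \cite{ccpq} apply annealed walks to PageRank with heavy-tailed in-degrees. These three papers assume bounded out-degrees and at least a bounded second moment of the in-degrees. The latter prevents $o(n)$ nodes from receiving a constant fraction of the edges, so their results do not cover the present setting.

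Our contribution is thus the observation that a first moment bound for one annealed walk, run for about $\epsilon/(2\alpha_n)$ steps, already gives the whole theorem of \cite{vs}. No result from these papers is used in our proofs.

\section{Dimensionality analysis}\label{secMain}

\subsection{Assumptions on degree sequence}

The proof depends on the degrees through two numbers,
\[
p_n=\frac1{L_n}\sum_{w\notin K_n}N_w,\qquad q_n=\frac1{L_n}\max_{w\notin K_n}N_w .
\]
The first is the share of instubs owned by non-hubs, and the second is the largest share owned by a single non-hub. Since $1\le|K_n|<n$, both lie in $(0,1)$.

\begin{ass}\label{assDeg}
There are constants $\delta,\gamma,p\in(0,1)$ and $\eta<\infty$ such that $\P[\Omega_n^C]=O(n^{-\delta})$, where
\[
\Omega_n=\Big\{p_n\le p+n^{-\gamma}\Big\}\cap\Big\{\sum_{w\notin K_n}N_w^2\le\eta n\Big\}.
\]
\end{ass}

The assumption in \cite{vs} is stronger. It requires that, with probability $1-O(n^{-\delta})$, the six quantities
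\[
\frac{L_n}{n},\quad \frac1n\sum_{w}N_wD_w,\quad \frac1n\sum_{w\notin K_n}N_w^2,\quad \frac{\sum_{w\notin K_n}D_w}{n-|K_n|},\quad \frac{\sum_{w\notin K_n}N_w}{n-|K_n|},\quad p_n
\]
lie within $n^{-\gamma}$ of positive constants $\eta_1,\eta_2,\eta_3,\zeta^*,\lambda^*,p$, respectively, where $p<1$ and $\zeta=\eta_2/\eta_1>1$. The third and sixth conditions imply Assumption~\ref{assDeg} with the same $\delta,\gamma,p$ and with $\eta=\eta_3+1$.

\subsection{Choice of $\alpha_n$}

In \cite{vs}, the restart probability is $\alpha_n=a/\log n$ with $a=\rho\log(1/\tau)\log\zeta$, for constants $\rho>1$ and $\tau\in(0,1)$. We allow any constant $a>0$ and any $\alpha_n\le a/\log n$. By the \emph{hypotheses of \cite{vs}}, we mean the six conditions above together with their choice of $\alpha_n$. Under these hypotheses, their exponent is
\begin{equation}\label{eqOldExp}
c(\epsilon)=\min\Big\{\delta,\ \frac{\log(1/p)}{2\log(\zeta/p)},\ \frac{((1-p)\epsilon)^2}{2a}\Big\}.
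\end{equation}

\subsection{Main result}

For the walk from $v\notin K_n$, let $T=\inf\{t\ge0:X_t\in K_n\}$, so that $1\le T\le\infty$. We use the following coefficients, and we denote the resulting error by $r_v$:
\begin{equation}\label{eqBeta}
\beta_v(k)=\P_G[T\le R,\ X_T=k],\qquad r_v=\Big\|\pi_v-\alpha_ne_v^{\trans}-\sum_{k\in K_n}\beta_v(k)\pi_k\Big\|_1 .
\end{equation}
Clearly, $B_v(\epsilon)$ implies $r_v\ge\epsilon$. The key estimate holds for every $n$ and does not need Assumption~\ref{assDeg}.

\begin{lem}\label{lemKey}
For every degree sequence, $\alpha_n\in(0,1)$, $\epsilon>0$ and $v\notin K_n$,
\[
\P_n[r_v\ge\epsilon]\le\frac2\epsilon\Big(p_n^{\epsilon/(2\alpha_n)}+\frac{q_n}{(1-p_n)^2}\Big).
\]
\end{lem}

The proof, given in Appendix~\ref{appLemma}, has three steps:
\begin{enumerate}
\item Identify $r_v$ as the probability that $0<R<T$.
\item Bound the probability that $T>m$, averaged over the graph, by following the walk until it reaches a hub or revisits a node.
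\item Take $m\approx\epsilon/(2\alpha_n)$ and apply Markov's inequality.
\end{enumerate}
Summing over $v$ gives the theorem. Its last sentence is Theorem 1 of \cite{vs}.

\begin{thm}\label{thmMain}
Suppose that Assumption~\ref{assDeg} holds for some $\kappa\in(0,1)$, and that $\alpha_n\le a/\log n$ for a constant $a>0$. Then, for every $\epsilon>0$,
\[
\E[\Delta(\epsilon)]=O\big(n^{\max\{\kappa,1-c^*(\epsilon)\}}\big),\qquad c^*(\epsilon)=\min\Big\{\delta,\ \frac12,\ \frac{\epsilon\log(1/p)}{2a}\Big\}.
\]
Consequently, for all $C>0$ and $\bar c\in(\max\{\kappa,1-c^*(\epsilon)\},1)$,
\[
\P[\Delta(\epsilon)\ge Cn^{\bar c}]=O\big(n^{\max\{\kappa,1-c^*(\epsilon)\}-\bar c}\big).
\]
Under the hypotheses of \cite{vs}, both statements also hold with $c(\epsilon)$ in place of $c^*(\epsilon)$.
\end{thm}
\begin{proof}
See Appendix~\ref{appThm}.
\end{proof}

\subsection{Comments on assumptions}

The second moment condition in Assumption~\ref{assDeg} serves only to give $q_n=O(n^{-1/2})$. However, the choice of hubs already bounds $q_n$. At least $\lfloor n^{\kappa}\rfloor+1$ nodes have in-degree $\max_{w\notin K_n}N_w$ or more, so
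\begin{equation}\label{eqFreeQ}
q_n\le n^{-\kappa}.
\end{equation}
Hence the second moment condition can be dropped from Theorem~\ref{thmMain} when $\kappa\ge1/2$. For any $\kappa$, it can be dropped if we ask only for sublinearity.

\begin{cor}\label{corNoMoment}
Let $\kappa\in(0,1)$. If $\alpha_n\to0$ and $\P[p_n>p]\to0$ for some constant $p\in(0,1)$, then $\E[\Delta(\epsilon)]=o(n)$ for every $\epsilon>0$. The condition on $p_n$ holds when the in-degrees are i.i.d.\ with $\P[N_v=x]\propto x^{-2}$ for $x=1,2,\dots$, whatever the out-degrees.
\end{cor}
\begin{proof}
See Appendix~\ref{appCor}.
\end{proof}

This power law is the motivating example in the simulations of \cite{vs}. It has infinite mean, so the theorem proved there does not apply to it.

\section{Algorithmic implications}\label{secAlg}

The scheme studied in \cite{vs}, a refinement of the one in \cite{jw}, works as follows. It computes $\pi_k$ for each hub $k$, and the coefficients $\beta_v(k)$ for each non-hub $v$. By Lemma~\ref{lemError}, these coefficients reveal the error, since $r_v=1-\alpha_n-\sum_k\beta_v(k)$. If $r_v<\epsilon$, the scheme represents $\pi_v$ by $\alpha_ne_v^{\trans}+\sum_k\beta_v(k)\pi_k$. Otherwise, it computes $\pi_v$ in full. The number of values computed is at most $2n\hat\Delta(\epsilon)$, where
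\begin{equation}\label{eqDeltaHat}
\hat\Delta(\epsilon)=|K_n|+|\{v\notin K_n:r_v\ge\epsilon\}|\ \ge\ \Delta(\epsilon).
\end{equation}
Our proofs bound $\hat\Delta(\epsilon)$ itself. So, under the assumptions of Theorem~\ref{thmMain}, the expected number of values computed is $O(n^{1+\max\{\kappa,1-c^*(\epsilon)\}})$. As in \cite{vs}, this counts values and not running time.

Although they are defined differently, the coefficients \eqref{eqBeta} are the ones used in \cite{vs}. There they are $\tilde\pi_v(k)/z$, where $\tilde\pi_v$ is stationary for the PPR chain modified to jump from every hub straight to $v$, and $z=\alpha_n+(1-\alpha_n)\tilde\pi_v(K_n)$. Let $\tilde P$ be $P$ with the hub rows set to zero. Stationarity reads $\tilde\pi_v=(1-\alpha_n)\tilde\pi_v\tilde P+ze_v^{\trans}$, and therefore $\tilde\pi_v(k)/z=\sum_{t\ge0}(1-\alpha_n)^t\tilde P^t(v,k)=\beta_v(k)$.

\section{Conclusions}\label{secConc}

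We have shown that the dimensionality theorem of \cite{vs} follows from a hitting time estimate for one random walk. The neighborhood of a node can grow exponentially with its depth, and controlling it requires conditions on the out-degrees. A walk of $m$ steps reveals at most $m$ edges, which is why those conditions disappear here. We have not tried to optimize $c^*(\epsilon)$, and we prove no lower bound on the dimension. Since Step 1 is valid on any graph, the same approach may be useful for other models in which the time to reach a hub can be bounded.

\appendix

\section{Proof of Lemma~\ref{lemKey}}\label{appLemma}

Fix the degrees and a node $v\notin K_n$, and write $\alpha=\alpha_n$.

\subsection{The error as a probability (Step 1)}

\begin{lem}\label{lemError}
For every pairing, $r_v=\P_G[0<R<T]$.
\end{lem}
\begin{proof}
By \eqref{eqEndpoint}, $\pi_v$ is the law of $X_R$. Split according to whether $R=0$, $0<R<T$, or $R\ge T$. The first case contributes $\alpha e_v^{\trans}$. In the third case, condition on $T\le R$ and $X_T=k$. Then $R-T$ has the law of $R$, because $R$ is memoryless. Independently of $R-T$, the walk after time $T$ is a walk from $k$, by the strong Markov property. So $X_R$ has conditional law $\pi_k$, and
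\[
\pi_v(w)=\alpha e_v(w)+\P_G[0<R<T,\ X_R=w]+\sum_{k\in K_n}\beta_v(k)\pi_k(w).
\]
The middle term is nonnegative, and summing it over $w$ gives the claim.
\end{proof}

\subsection{Time to reach a hub (Step 2)}

\begin{lem}\label{lemHit}
For every integer $m\ge1$, we have $\P_n[T>m]\le p_n^m+q_n/(1-p_n)^2$.
\end{lem}
\begin{proof}
Let $A_t$ be the event that $X_0,\dots,X_t$ are distinct non-hubs, and let $H_t$ list the first $t$ outstub--instub pairs that the walk traverses. Condition on a value of $H_t$ for which $A_t$ holds. This value has the same probability $\prod_{i<t}1/D_{X_i}$ under every pairing that contains its $t$ pairs. Hence the remaining stubs are still paired uniformly.

None of the $t$ used outstubs belongs to $X_t$, so the next outstub leads to a uniform choice among the $L_n-t$ unused instubs. All $t$ used instubs belong to $X_1,\dots,X_t$. Therefore, for any set $J\supset\{X_0,\dots,X_t\}$,
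\begin{equation}\label{eqStep}
\P_n[X_{t+1}\in J\mid H_t]=\frac{\sum_{w\in J}N_w-t}{L_n-t}\le\frac{\sum_{w\in J}N_w}{L_n}.
\end{equation}
Taking $J=V_n\setminus K_n$ gives $\P_n[A_{t+1}]\le p_n\P_n[A_t]$, and so $\P_n[A_t]\le p_n^t$. Taking $J=\{X_0,\dots,X_t\}$ shows that, given $A_t$, the next step revisits a node with probability at most $(t+1)q_n$.

If $T>m$, then either $A_m$ holds, or for some $t<m$ the event $A_t$ holds and the next step revisits a node. Thus
\[
\P_n[T>m]\le p_n^m+\sum_{t\ge0}(t+1)q_np_n^t=p_n^m+\frac{q_n}{(1-p_n)^2}.\qedhere
\]
\end{proof}

\subsection{Completing the proof (Step 3)}

Let $m=\lceil\epsilon/(2\alpha)\rceil$. If $0<R<T$, then $0<R<m$ or $T>m$. Each value of $R$ has probability at most $\alpha$, so Lemma~\ref{lemError} gives
\[
r_v\le\alpha(m-1)+\P_G[T>m]\le\frac\epsilon2+\P_G[T>m].
\]
The mean of $\P_G[T>m]$ over the pairing is $\P_n[T>m]$. By Markov's inequality and Lemma~\ref{lemHit},
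\[
\P_n[r_v\ge\epsilon]\le\frac2\epsilon\,\P_n[T>m]\le\frac2\epsilon\Big(p_n^m+\frac{q_n}{(1-p_n)^2}\Big).
\]
Since $m\ge\epsilon/(2\alpha)$ and $p_n<1$, this proves Lemma~\ref{lemKey}.\qed

\section{Other proofs}

\subsection{Proof of Theorem~\ref{thmMain}}\label{appThm}

On $\Omega_n$, we have $q_n\le\sqrt{\eta n}/L_n\le\sqrt{\eta/n}$. For large $n$, we also have $p_n\le p+n^{-\gamma}\le(1+p)/2$ on $\Omega_n$. With $b=\epsilon/(2a)$, it follows that
\[
p_n^{\epsilon/(2\alpha_n)}\le(p+n^{-\gamma})^{b\log n}\le n^{-b\log(1/p)}\exp\Big(\frac{b\log n}{p\,n^{\gamma}}\Big)=O\big(n^{-b\log(1/p)}\big).
\]
Sum Lemma~\ref{lemKey} over the non-hubs when $\Omega_n$ holds, and count all $n$ nodes when it fails. With $\hat\Delta$ as in \eqref{eqDeltaHat}, this gives
\[
\E[\Delta(\epsilon)]\le\E[\hat\Delta(\epsilon)]\le n^{\kappa}+n\cdot O\big(n^{-\delta}+n^{-1/2}+n^{-b\log(1/p)}\big).
\]
This is the first statement, and the second follows by Markov's inequality.

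Now assume the hypotheses of \cite{vs}. If $\epsilon<1$, then $c(\epsilon)\le c^*(\epsilon)$. Indeed, the second entry of \eqref{eqOldExp} is less than $1/2$ because $\zeta>1$, and the third satisfies
\[
\frac{((1-p)\epsilon)^2}{2a}\le\frac{(1-p)\epsilon}{2a}\le\frac{\epsilon\log(1/p)}{2a}.
\]
If $\epsilon\ge1$, then $r_v\le\P[R>0]<\epsilon$ for every non-hub $v$, so $\Delta(\epsilon)=|K_n|\le n^{\kappa}$. In both cases, the two statements hold with $c(\epsilon)$.\qed

\subsection{Proof of Corollary~\ref{corNoMoment}}\label{appCor}

Sum Lemma~\ref{lemKey} on the event $\{p_n\le p\}$ and use \eqref{eqFreeQ}. This gives
\[
\frac{\E[\hat\Delta(\epsilon)]}{n}\le n^{\kappa-1}+\P[p_n>p]+\frac2\epsilon\Big(p^{\epsilon/(2\alpha_n)}+\frac{n^{-\kappa}}{(1-p)^2}\Big)\to0 .
\]

Next, let the in-degrees be i.i.d.\ with $\P[N_v=x]=c_0x^{-2}$. For $\theta\in(0,1]$, let $S_\theta$ be the sum of the in-degrees that are at most $n^{\theta}$. Its mean is asymptotic to $c_0\theta n\log n$ and its variance is at most $c_0n^2$. Hence $S_\theta/(n\log n)\to c_0\theta$ in probability.

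Take $\theta=1-\kappa/2$. The expected number of nodes with in-degree above $n^{\theta}$ is $O(n^{\kappa/2})$, so with probability tending to one they are all hubs. In that case $p_n\le S_\theta/S_1$, and this ratio converges to $\theta$ in probability. Thus $\P[p_n>p]\to0$ for any $p\in(\theta,1)$.\qed

\end{document}
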